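# Growing Ambiguity Aversion Makes Dirichlet Process Robust Optimization Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-driven decision can be protected against distributional uncertainty by averaging a convex transformation of its risk over a Dirichlet process posterior, as proposed by Bariletto and Ho (2024). Their guarantees treat ambiguity aversion as a cost: it adds a term to the excess risk bound that does not decay with the sample size $n$, and consistency is obtained by sending it to zero. We show that it should grow with $n$ instead. First, for general bounded loss classes and any prior, we prove that the criterion attains the minimax rate governed by the variance of the optimal loss, together with the fast rates available under Bernstein conditions. Next, for problems with $M$ decisions, we determine the minimax excess risk up to a factor that tends to one as $M\to\infty$, uniformly over $n$ and over the law of the optimal loss. A self-tuned version of the criterion attains it without knowing that law. Finally, we give a necessary and sufficient condition for consistency. For exponential transformations, it requires exactly that ambiguity aversion be $o(n)$.

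## 1 Introduction

Many learning tasks consist in choosing a decision $\theta\in\Theta$ with small risk

$$\mathcal R_{p_*}(\theta),\qquad \mathcal R_p(\theta):=\mathbb E_{\xi\sim p}[h(\theta,\xi)],$$

for a loss $h:\Theta\times\Xi\to[0,K]$. The distribution $p_*$ is seen only through an iid sample $\boldsymbol\xi^n=(\xi_1,\dots,\xi_n)$, whose empirical measure is $p_{\boldsymbol\xi^n}$. We let $\theta_*$ be a minimizer of $\mathcal R_{p_*}$ and write

$$\mathcal E(\theta):=\mathcal R_{p_*}(\theta)-\mathcal R_{p_*}(\theta_*),\qquad \Delta_n:=\sup_{\theta}|\mathcal R_{p_{\boldsymbol\xi^n}}(\theta)-\mathcal R_{p_*}(\theta)|.$$

Distributionally robust optimization (DRO) usually replaces empirical risk minimization (ERM) by a worst case over distributions close to $p_{\boldsymbol\xi^n}$. Building on the smooth ambiguity model of Klibanoff et al. (2005), Bariletto and Ho (2024) instead take a minimizer $\theta_n$ of

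$$V_{\boldsymbol\xi^n}(\theta):=\int\phi(\mathcal R_p(\theta))\,Q_{\boldsymbol\xi^n}(\mathrm dp).\tag{1}$$

Here $\phi$ is continuous, convex and strictly increasing on $[0,K]$, and $Q_{\boldsymbol\xi^n}$ is the posterior under a Dirichlet process prior $\mathrm{DP}(\alpha,p_0)$. Ambiguity aversion is measured by $\gamma_\phi:=\phi''/\phi'$. With $\gamma_\phi^*:=\sup\gamma_\phi$, their main finite-sample result (Theorem 3.3) is the probabilistic form of

$$\phi(\mathcal R_{p_*}(\theta_n))-\phi(\mathcal R_{p_*}(\theta_*))\le 2(\sup\phi')\Big[\frac{n\Delta_n+\alpha K}{\alpha+n}+\frac{K^2}{2}\gamma_\phi^*\Big].\tag{2}$$

Their Theorem 3.4 deduces consistency when $\gamma^*_{\phi_n}\to0$. Bariletto et al. (2024) extend this type of analysis to hierarchical priors. The bound (2) is best when there is no ambiguity aversion, so it cannot explain any gain over ERM.

Such gains are known for other methods, in terms of the standard deviation $\sigma_*$ of $h(\theta_*,\xi)$. Maurer and Pontil (2009) obtained them by penalizing the sample variance. Duchi and Namkoong (2019) obtained them by $\chi^2$-DRO, which preserves convexity of the loss, but their rate is suboptimal for rich classes. Xu and Zeevi (2020) improved the rate through sample splitting and a second-moment penalty, at the price of an objective that need not be convex.

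**Contribution.** We show that criterion (1), which is convex whenever the loss is, becomes statistically optimal when ambiguity aversion grows at the right speed.

1. We replace (2) by a localized bound with no constant term (Theorem 3.1). It is minimax optimal for every complexity modulus (Theorem 3.5). To our knowledge, this is the first guarantee in which a convexity-preserving criterion attains the optimal variance-dependent rate for rich classes. The same estimator also attains fast rates under Bernstein conditions.

2. If there are $M$ decisions and the optimal loss has law $\nu$, we show that the minimax excess risk is
$$(1+o(1))\,\sup\Big\{\int t\,\mathrm d\mu-\int t\,\mathrm d\nu:\ \mathrm{KL}(\nu\Vert\mu)\le \frac{\log M}{n}\Big\}$$
as $M\to\infty$, uniformly in $n$ and $\nu$. A self-tuned form of (1) attains it (Corollary 3.6).

3. We characterize the sequences $(\phi_n)$ that give consistency, without assuming smoothness (Theorem 3.8). In particular, $\gamma^*_{\phi_n}=o(1)$ can be weakened to $\gamma^*_{\phi_n}=o(n)$, and this order is sharp.

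Section 2 quantifies the effect of $\phi$ under a Dirichlet process. Section 3 contains the statistical results, Section 4 explains how to evaluate the criterion when aversion is large, and Section 5 concludes. Proofs are in Appendix A. We assume throughout that minimizers exist and are measurable, and that suprema of empirical processes can be computed over countable subclasses.

## 2 Bayesian Nonparametrics and the Ambiguity Premium

We write $qf:=\int f\,\mathrm dq$ and $h_\theta:=h(\theta,\cdot)$, and we denote the standard deviation under $q$ by $\mathrm{sd}_q$.

### 2.1 The Dirichlet Process

The posterior is $Q_{\boldsymbol\xi^n}=\mathrm{DP}(m,\bar p)$, where

$$m:=\alpha+n,\qquad \bar p:=(\alpha p_0+np_{\boldsymbol\xi^n})/m.$$

We use four classical properties of $p\sim Q_{\boldsymbol\xi^n}$ (see Ghosal and van der Vaart, 2017, Chapter 4).

- **(D1)** In law, $p=\sum_jw_j\delta_{\zeta_j}$, with atoms iid from $\bar p$ and independent of the weights. The law of the weights depends only on $m$ (Sethuraman, 1994).
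- **(D2)** If $B\sim\mathrm{Beta}(1,m)$ is independent of $p$ and $F$ is bounded, conjugacy gives $\mathbb E\int F(\xi,p)\,p(\mathrm d\xi)=\int\mathbb E F(\xi,(1-B)p+B\delta_\xi)\,\bar p(\mathrm d\xi)$.
- **(D3)** If $f>0$ is bounded away from $0$ and $\infty$, then $\mathbb E[(pf)^{-m}]=\exp(-m\,\bar p\log f)$ (Cifarelli and Regazzini, 1990).
- **(D4)** In law, $p=(1-W)\sum_{i\le n}w_i\delta_{\xi_i}+Wp'$, where $W\sim\mathrm{Beta}(\alpha,n)$, $w\sim\mathrm{Dirichlet}(1,\dots,1)$ and $p'\sim\mathrm{DP}(\alpha,p_0)$ are independent.

### 2.2 Ambiguity Aversion

For $f:\Xi\to[0,K]$, define the certainty equivalents

$$C_\phi(f):=\phi^{-1}\big(\mathbb E_{p\sim Q_{\boldsymbol\xi^n}}\phi(pf)\big),\qquad C_\gamma(f):=\gamma^{-1}\log\mathbb E_{p\sim Q_{\boldsymbol\xi^n}}e^{\gamma\,pf}.$$

We abbreviate $C_\phi(h_\theta)$ as $C_\phi(\theta)$, so $\theta_n$ minimizes $C_\phi$. The second expression corresponds to $\phi(t)=(e^{\gamma t}-1)/\gamma$, the choice of Bariletto and Ho.

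Whenever we refer to $\gamma_\phi$, we assume that $\phi$ is twice continuously differentiable on $(0,K)$. The comparison theorem of Pratt (1964) gives

$$\gamma'\le\gamma_\phi\le\gamma\quad\Longrightarrow\quad C_{\gamma'}\le C_\phi\le C_\gamma,\tag{3}$$

where $C_0(f):=\bar pf$.

The largest possible premium $C_\phi(f)-\bar pf$ reduces to a Beta integral. Let $B_u\sim\mathrm{Beta}(mu,m(1-u))$, with $B_0=0$ and $B_1=1$, and put

$$\pi_m(\phi):=\sup_{u\in[0,1]}\big\{\phi^{-1}(\mathbb E\phi(KB_u))-Ku\big\}.$$

**Proposition 2.1.** *For every $\phi$ and $f$, we have $0\le C_\phi(f)-\bar pf\le\pi_m(\phi)$. Consequently,*

$$\mathcal E(\theta_n)\le 2\,\frac{n\Delta_n+\alpha K}{\alpha+n}+\pi_m(\phi).\tag{4}$$

*If $\gamma_\phi^*<\infty$, then $\pi_m(\phi)\le K^2\gamma_\phi^*/(8(m+1))$.*

This already divides the last term of (2) by a factor of order $n$. To obtain a gain from ambiguity aversion, we also need a lower bound on the premium.

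**Connections to Variance Regularization.** Perrault et al. (2024) bound $C_\gamma$ from above by a worst case penalized by a reverse Kullback–Leibler divergence. Denti and Pomatto (2026) obtain such a criterion as a limit when $\gamma$ and $m$ diverge proportionally. Their results suggest that $\gamma/m$ acts as the weight of a variance penalty. The next lemma gives a two-sided, finite-sample form of this idea.

**Lemma 2.2.** *Let $0<\gamma\le m/(2K)$, $\lambda:=\gamma/m$ and $f,f':\Xi\to[0,K]$.*

1. *We have $\frac{\lambda}{14}\,\mathrm{sd}_{\bar p}(f)^2\le C_\gamma(f)-\bar pf\le3\lambda\,\mathrm{sd}_{\bar p}(f)^2$.*
2. *If $\gamma_\phi\le\gamma$ and $C_\phi(f')\le C_\phi(f)$, then $\bar p(f'-f)\le6\lambda\,\mathrm{sd}_{\bar p}(f)\,\mathrm{sd}_{\bar p}(f'-f)$.*

## 3 Statistical Properties

**Finite-Sample Guarantees.** We replace $\Delta_n$ by a local quantity, in the tradition of Bartlett et al. (2005) and Massart and Nédélec (2006). Let

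$$g_\theta:=h_\theta-h_{\theta_*},\qquad d(\theta):=\mathrm{sd}_{p_*}(g_\theta).$$

Fix a confidence parameter $x\ge1$. A *modulus* is a nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(r)/r$ is nonincreasing and $\omega(r)\ge\max\{r\sqrt{x/n},\,K(x+\alpha)/n\}$. We consider a modulus for which

$$\mathbb E\sup_{\theta:\,d(\theta)\le r}\big|(p_{\boldsymbol\xi^n}-p_*)g_\theta\big|\le\omega(r)\qquad\text{for all }r>0.\tag{5}$$

This places no restriction on the problem, since $\omega(r)=2\,\mathbb E\Delta_n+r\sqrt{x/n}+K(x+\alpha)/n$ always qualifies.

Let $r_0$ be the unique positive solution of $r^2=K\omega(r)$, and set

$$r_*:=\sigma_*\vee r_0,\qquad \gamma(r):=\frac{m\,\omega(r)}{2r^2}.$$

The function $\gamma(r)$ is decreasing, and $\gamma(r_0)=m/(2K)$. We call $r_1\ge r_0$ a *Bernstein radius* if

$$d(\theta)^2\le r_1^2\big(1+\mathcal E(\theta)/\omega(r_1)\big)\qquad\text{for all }\theta.$$

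The value $K\vee r_0$ is always one. Under the usual Bernstein condition $d^2\le b\,\mathcal E^\beta$ with $\beta\in(0,1]$, so is every $r_1\ge r_0$ with $r_1^2\ge b\,\omega(r_1)^\beta$. In that case the smallest such $r_1$ gives the familiar fast rate $\omega(r_1)$ of ERM.

**Theorem 3.1.** *There are absolute constants $c_1,c_2$ such that the following holds for every prior and every problem satisfying (5). Let $r_1$ be any Bernstein radius.*

1. *If $r\ge r_*$ and $\gamma(r)/2\le\gamma_\phi\le\gamma(r)$, then with probability at least $1-e^{-x}$,*
$$\mathcal E(\theta_n)\le c_2\,\omega(r)\qquad\text{and}\qquad\mathrm{sd}_{p_*}(h_{\theta_n})\le c_2\,r.$$

2. *If $\gamma_\phi\le\gamma(r_*)$, then $\mathcal E(\theta_n)\le c_2\,\omega(r_1)$ with probability at least $1-e^{-x}$.*

3. *Let $J:=\lceil\frac12\log_2n\rceil$, and let $(\hat\theta,\hat r)$ minimize $C_{\gamma(r)}(\theta)+c_1\omega(r)$ over $\theta\in\Theta$ and $r\in\{r_0,2r_0,\dots,2^Jr_0\}$. With probability at least $1-(J+2)e^{-x}$,*
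$$\mathcal E(\hat\theta)\le c_2\min\{\omega(\sigma_*\vee r_0),\ \omega(r_1)\}.$$

Part 1 also shows that the selected decision has a stable loss out of sample. The estimator in part 3 needs neither $\sigma_*$ nor $r_1$, and it is computed by minimizing (1) for $J+1$ values of $\gamma$.

**Remark 3.2.** In this notation, the localized bound of Duchi and Namkoong (2019) has the form $r_*r_0/K$, which is never smaller than $\omega(r_*)$. The gap can be polynomial in $n$.

Take $K=1$ and constant $x,\alpha$. Suppose that the loss class has $L_2(q)$-entropy $O(\varepsilon^{-\kappa})$ uniformly in $q$, with $0<\kappa<2$. Standard maximal inequalities (Koltchinskii, 2011, Chapter 3) allow a modulus with

$$\omega(r_*)\asymp\sigma_*^{1-\kappa/2}n^{-1/2}+n^{-2/(2+\kappa)},\qquad r_*r_0\asymp\sigma_*n^{-1/(2+\kappa)}+n^{-2/(2+\kappa)}.$$

For $\kappa=1$ and $\sigma_*=n^{-1/6}$, these are $n^{-7/12}$ and $n^{-1/2}$.

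A rate of the form $\omega(r_*)$ was first reached by the two-stage estimator of Xu and Zeevi (2020), who do not need $\omega(r)/r$ to be monotone. What is new here is that one convexity-preserving criterion attains it, without sample splitting and simultaneously with $\omega(r_1)$.

**Sharp Constants.** We now turn from rates to exact values. Adjoin to $\Xi$ a point $\dagger$ at which every loss equals $K$. Let $C^\dagger_\gamma$ denote $C_\gamma$ under the *pessimistic prior* $\alpha=1$, $p_0=\delta_\dagger$. The key fact is that this criterion satisfies an exponential inequality with no variance or remainder term.

**Lemma 3.3.** *Let $f:\Xi\to[0,K]$, extended by $f(\dagger)=K$. For all $n\ge1$ and $\gamma,y>0$,*

$$\mathbb E\,e^{\gamma(p_*f-C_\gamma^\dagger(f))}\le1,\qquad \mathbb P\Big[\sup_{\gamma>0}\gamma\big(p_*f-C^\dagger_\gamma(f)\big)\ge y\Big]\le e^{-y}.$$

The same posterior underlies the test of Gaffke (2005). Its validity, recently proved by Vlassis and Thomas (see Ramdas and Martinez-Taboada, 2026, Appendix B), also implies the second inequality. We obtain both inequalities from a pointwise bound on the Laplace transform of a Dirichlet average, combined for the second with a theorem of Ming et al. (2026).

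Lemma 3.3 suggests letting the data choose the degree of aversion, by minimizing

$$\widehat C_L(\theta):=\inf_{\gamma>0}\big\{C^\dagger_\gamma(\theta)+L/\gamma\big\}.$$

This is the entropic value-at-risk (Ahmadi-Javid, 2012) of $\mathcal R_p(\theta)$ under the posterior, so it is convex when the loss is.

For a law $\nu$ on $[0,K]$, define

$$U_\nu(\tau):=\sup\Big\{\int t\,\mathrm d\mu-\int t\,\mathrm d\nu:\ \mu\text{ a law on }[0,K],\ \mathrm{KL}(\nu\Vert\mu)\le\tau\Big\}.$$

This function is nondecreasing and concave. If $\nu$ has variance $\sigma^2$, then $|U_\nu(\tau)-\sigma\sqrt{2\tau}|\le2K\tau$ (Lemma A.2).

**Theorem 3.4.** *Suppose there are $M\ge2$ functions $f_j:\Xi\to[0,K]$ such that each $\theta$ has some $j$ with $f_j\le h_\theta$ and $p_*(h_\theta-f_j)\le\eta$. (If $|\Theta|\le M$, take $\eta=0$.) Let $\nu$ be the law of $h(\theta_*,\xi)$.*

1. *Let $x,\varepsilon>0$ and $L:=\log M+x$. With probability at least $1-2e^{-x}$, any minimizer $\hat\theta$ of $\widehat C_L$ satisfies*
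$$\mathcal E(\hat\theta)\le(1+\varepsilon)\,U_\nu\Big(\frac{\log M+x+x/(2\varepsilon)+\log(1+1/\varepsilon)}{n}\Big)+\eta.$$
*The same bound holds for minimizers of $C^\dagger_\gamma$, for a deterministic $\gamma$ depending only on $(\nu,K,n,M,x,\varepsilon)$.*

2. *Let the prior be arbitrary, $\sigma\ge\sigma_*$ and $\gamma:=n/\big(2K+\sigma\sqrt{n/(2\log M)}\big)$. Any minimizer $\theta_n$ of $C_\gamma$ satisfies*
$$\mathbb E\,\mathcal E(\theta_n)\le\sigma\sqrt{\frac{2\log M}{n}}+\frac{K(2\log M+3\alpha+2)}{n}+\eta.$$

**Lower Bounds.** A *rule* is any possibly randomized map from samples to decisions. It may depend on $h$, $\nu$, $\omega$ and $\sigma$.

**Theorem 3.5.** *Let $\Theta=\{1,\dots,M\}$, $\Xi=[0,K]^M$ and $h(j,\xi)=\xi^{(j)}$.*

1. *Let $\nu$ be any law on $[0,K]$, and let $x,\varepsilon>0$ satisfy $x+x/(2\varepsilon)<\log M$. For every rule $\hat\theta$, there is a $p_*$ under which the optimal loss has law $\nu$ and, with probability at least $1-2e^{-x}$,*
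$$\mathcal E(\hat\theta)\ge\frac1{1+\varepsilon}\,U_\nu\Big(\frac{\log M-x-x/(2\varepsilon)}{n}\Big).$$

2. *Let $\omega$ be any modulus, and let $\sigma\ge0$ satisfy $\sigma\vee r_0\le K/2$. There is an $M$ such that, for every rule $\hat\theta$, some $p_*$ has $\sigma_*\le\sigma$, satisfies (5) with $c_3\omega$ in place of $\omega$, and gives*
$$\mathbb P\big[\mathcal E(\hat\theta)\ge\omega(\sigma\vee r_0)/2\big]\ge1/2.$$
*Here $c_3$ is an absolute constant.*

Part 2 shows that the variance-dependent rate in Theorem 3.1 is optimal for every modulus. Part 1 matches Theorem 3.4. Taking $x=1/\varepsilon=(\log M)^{1/3}$ in both results and using the concavity of $U_\nu$ gives the following.

**Corollary 3.6.** *There is a sequence $\varepsilon_M=O((\log M)^{-1/3})$ with the following property for all $n$ and $\nu$. Consider the problems with $M$ decisions whose optimal loss has law $\nu$, and let $L=\log M+(\log M)^{1/3}$.*

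- *On each of them, the minimizer of $\widehat C_L$ has excess risk at most $(1+\varepsilon_M)\,U_\nu(\log M/n)$ with probability at least $1-\varepsilon_M$.*
- *Every rule has, on one of them, excess risk at least $(1-\varepsilon_M)\,U_\nu(\log M/n)$ with probability at least $1-\varepsilon_M$.*

In particular, the constant $\sqrt2$ in Theorem 3.4 cannot be lowered. The ball defining $U_\nu$ is the one that Van Parys et al. (2021) showed to be optimal for predicting risk under a constraint on out-of-sample disappointment, at a fixed radius as $n\to\infty$. Corollary 3.6 concerns excess risk, allows all rules as competitors, and covers Gaussian, Poisson and large-deviation regimes at once.

**Remark 3.7.** Large aversion is necessary for these gains. Let $K=1$, $h(1,\xi)=1/2$ and $h(2,\xi)=\xi\sim\mathrm{Bernoulli}(1/2+n^{-1/2})$, and fix $\alpha$. If $\gamma^*_{\phi_n}=O(\sqrt n)$, Proposition 2.1 gives

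$$C_{\phi_n}(2)\le n^{-1}\textstyle\sum_i\xi_i+O(n^{-1/2}).$$

By the central limit theorem, $\mathcal E(\theta_n)=n^{-1/2}$ with probability bounded away from zero. In contrast, Theorem 3.4 with $\gamma=n/2$ gives expected excess risk $O(1/n)$. Maurer and Pontil (2009) used this kind of example against ERM.

**Asymptotic Guarantees.** We finally let $\phi=\phi_n$ vary with $n$ and ask how much aversion is compatible with consistency.

**Theorem 3.8.** *Fix $\alpha>0$, and let each $\phi_n$ be continuous, convex and strictly increasing. The following are equivalent.*

- *(a) For all $h$, $p_0$ and $p_*$ such that $\Delta_n\to0$ almost surely, $\mathcal E(\theta_n)\to0$ almost surely.*
- *(b) $\pi_{\alpha+n}(\phi_n)\to0$.*

*Under (b), $\Delta_n\to0$ also implies $\phi_n^{-1}(V_{\boldsymbol\xi^n}(\theta_n))\to\mathcal R_{p_*}(\theta_*)$. Condition (b) holds whenever $\gamma^*_{\phi_n}=o(n)$. For exponential $\phi_n$, it holds only in that case.*

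If in addition $\phi_n$ tends uniformly to the identity, then $V_{\boldsymbol\xi^n}(\theta_n)\to\mathcal R_{p_*}(\theta_*)$. Theorem 3.4 of Bariletto and Ho (2024) is therefore a special case.

## 4 Deterministic Approximation

For large $\gamma$, the integral in (1) is dominated by rare posterior draws, which makes plain Monte Carlo unattractive. The classical moment recursion implied by (D3) avoids sampling. Write $(m)_k:=m(m+1)\cdots(m+k-1)$ and define

$$a_0:=1,\qquad a_k:=\frac mk\sum_{j=1}^k\bar p(h_\theta^j)\,a_{k-j},\qquad S_T(\theta):=\sum_{k=0}^T\frac{\gamma^ka_k}{(m)_k}.$$

**Proposition 4.1.** *If $T\ge2e\gamma K$, then $0\le C_\gamma(\theta)-\gamma^{-1}\log S_T(\theta)\le2^{-T}/\gamma$ for all $\theta$. Moreover, $S_T$ is convex whenever the loss is.*

Given the prior moments $p_0(h_\theta^j)$, which equal $K^j$ for the pessimistic prior, one evaluation takes $O(nT+T^2)$ arithmetic operations on nonnegative numbers.

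## 5 Discussion

The statistical effect of smooth ambiguity aversion under a Dirichlet process posterior is governed by $\gamma/n$. For exponential transformations, consistency holds exactly when this ratio vanishes. When the ratio is tuned to the complexity of the problem and to the variance at the optimum, the criterion is minimax optimal and can improve on ERM by a polynomial factor.

Several limitations remain. Theorem 3.1 requires a known modulus, and its constants are not optimized. Sharp constants are proved for finite classes, and their optimality for every $\nu$ relies on the pessimistic prior. All results assume bounded losses and iid data. Estimating the modulus from the posterior and treating hierarchical priors are natural next steps.

## A Technical Proofs and Further Results

By rescaling, we take $K=1$. The letter $c$ denotes an absolute constant that may change from line to line.

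**Proof of Proposition 2.1.** Jensen's inequality gives $C_\phi(f)\ge\bar pf$.

For the upper bound, let $u=\bar pf$. In (D1), attach to the atoms conditionally independent marks $\iota_j\sim\mathrm{Bernoulli}(f(\zeta_j))$. The marks are iid $\mathrm{Bernoulli}(u)$ and independent of the weights. Thus $\sum_jw_j\iota_j$ is the mass that a $\mathrm{DP}(m,\mathrm{Bernoulli}(u))$ assigns to $1$, and it has the law of $B_u$. Its conditional mean given the weights and atoms is $pf$. Jensen's inequality gives $\mathbb E\phi(pf)\le\mathbb E\phi(B_u)$, as required.

Inequality (4) follows from $\sup_\theta|(\bar p-p_*)h_\theta|\le(n\Delta_n+\alpha)/m$ and

$$\bar ph_{\theta_n}\le C_\phi(\theta_n)\le C_\phi(\theta_*)\le\bar ph_{\theta_*}+\pi_m(\phi).$$

Finally, Marchal and Arbel (2017) show that $\log\mathbb Ee^{\gamma(B_u-u)}\le\gamma^2/(8(m+1))$. Together with (3), this proves the last claim. ∎

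**Proof of Lemma 2.2.** The argument uses only $m\ge1$ and applies to any centering measure $\bar p$.

Let $\gamma_\phi\le\gamma$. Then $\log\phi'$ is Lipschitz, so $\phi'$ extends to a positive continuous function on $[0,1]$. With $B$ as in (D2) and $y\in[0,1]$, put

$$Z:=pf,\qquad Z_y:=(1-B)Z+By,\qquad \rho(y):=\frac{\mathbb E\phi'(Z_y)}{\mathbb E\phi'(Z)}.$$

By (D2), every bounded $g$ satisfies

$$\frac{\mathbb E[\phi'(Z)\,pg]}{\mathbb E\phi'(Z)}=\bar p\big(\rho(f)g\big).\tag{6}$$

In particular, $\bar p\rho(f)=1$.

For $y\in(0,1)$, let $\mathbb E_y$ denote expectation under the law reweighted proportionally to $\phi'(Z_y)$. Then

$$(\log\rho)'(y)=\mathbb E_y[B\gamma_\phi(Z_y)].$$

The function $b\mapsto b(1-b)^m\phi'((1-b)Z+by)$ vanishes at $0$ and $1$, and $B$ has density $m(1-b)^{m-1}$. Integrating the derivative of this function and averaging over $Z$ gives

$$1=(m+1)\,\mathbb E_yB-\mathbb E_y\big[B(1-B)(y-Z)\gamma_\phi(Z_y)\big].$$

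The last expectation is at most $\gamma\,\mathbb E_yB$ in absolute value. Since $\gamma\le m/2$ and $m\ge1$, we obtain $2/(5m)\le\mathbb E_yB\le2/m$.

Hence $0\le(\log\rho)'\le2\lambda\le1$. Because $\bar p\rho(f)=1$, this forces $e^{-1}\le\rho\le e$. Therefore $0\le\rho'\le6\lambda$. If $\gamma_\phi\equiv\gamma$, we also have $\rho'\ge2\lambda/(5e)\ge\lambda/7$.

For part 2, let $g=f'-f$. Convexity gives

$$0\ge\mathbb E\phi(pf')-\mathbb E\phi(Z)\ge\mathbb E[\phi'(Z)\,pg].$$

By (6) and the Lipschitz bound on $\rho$,

$$\bar pg\le-\mathrm{Cov}_{\bar p}(\rho(f),g)\le6\lambda\,\mathrm{sd}_{\bar p}(f)\,\mathrm{sd}_{\bar p}(g).$$

For part 1, let $\rho_t$ correspond to the exponential transformation with parameter $t\in(0,\gamma]$. By (6),

$$\frac{\mathrm d}{\mathrm dt}\log\mathbb Ee^{tZ}=\bar pf+\mathrm{Cov}_{\bar p}(\rho_t(f),f).$$

Writing the covariance with two independent copies shows that it lies between $t/(7m)$ and $6t/m$ times $\mathrm{sd}_{\bar p}(f)^2$. Integrate over $t$ and divide by $\gamma$. ∎

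The proof of Theorem 3.1 needs a weighted empirical process bound of the kind used by Massart and Nédélec (2006). Write

$$\bar\sigma(\theta):=\mathrm{sd}_{\bar p}(h_\theta),\qquad\bar d(\theta):=\mathrm{sd}_{\bar p}(g_\theta),\qquad\psi_r(\theta):=(1+d(\theta)/r)^{3/2}.$$

We repeatedly use that $\omega(tr)\le t\,\omega(r)$ for $t\ge1$, and that $\omega(r)\le r^2$ for $r\ge r_0$.

**Lemma A.1.** *Assume (5). For each $r\ge r_0$, there is an event $\Omega_r$ of probability at least $1-e^{-x}$ on which, for all $\theta$,*

$$|(\bar p-p_*)g_\theta|\le c\,\omega(r)\psi_r(\theta),\qquad|\bar d(\theta)^2-d(\theta)^2|\le c\,r^2\psi_r(\theta),\qquad\bar\sigma(\theta_*)\le c\,r_*.$$

*Proof.* Let $\tilde g_\theta:=g_\theta-p_*g_\theta$, so that $|\tilde g_\theta|\le2$. Symmetrization, contraction and desymmetrization (Koltchinskii, 2011, Chapter 2) turn (5) into

$$\mathbb E\sup_{d(\theta)\le t}\big|(p_{\boldsymbol\xi^n}-p_*)\tilde g_\theta^{\,k}\big|\le32\,\omega(t),\qquad k=1,2.$$

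Split $\Theta$ into $\{d\le r\}$ and the shells $\{2^{j-1}r<d\le2^jr\}$ for $j\ge1$. This gives

$$\mathbb E\sup_\theta\frac{|(p_{\boldsymbol\xi^n}-p_*)\tilde g_\theta^{\,k}|}{\psi_r(\theta)}\le32\,\omega(r)\Big(1+\sum_{j\ge1}2^{j-3(j-1)/2}\Big)\le c\,\omega(r).$$

We use the inequality of Bousquet (2002) in the following form. Let $S$ be the supremum of $|p_{\boldsymbol\xi^n}f|$ over a class of centered functions bounded by $b$, with variances at most $v$. Then, with probability at least $1-e^{-y}$,

$$S\le2\,\mathbb ES+\sqrt{2vy/n}+4by/(3n).$$

Apply this with $y=3x$ to the two classes $\{(\tilde g_\theta^{\,k}-p_*\tilde g_\theta^{\,k})/\psi_r(\theta)\}$, for which $b=4$ and $v=4r^2$ are valid. Both suprema are at most $c\,\omega(r)$.

Apply it also to the single function $X^2-\sigma_*^2$, where $X:=h_{\theta_*}-p_*h_{\theta_*}$. Here $v=\sigma_*^2$ and $\mathbb ES\le\sigma_*/\sqrt n$, so $p_{\boldsymbol\xi^n}X^2\le2\sigma_*^2+cx/n$. The total failure probability is at most $3e^{-3x}\le e^{-x}$.

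Replacing $p_{\boldsymbol\xi^n}$ by $\bar p$ changes each of these integrals by at most $c\alpha/n$. Since $(x+\alpha)/n\le\omega(r_0)=r_0^2$, the first and third claims follow. The second follows from

$$\bar d(\theta)^2-d(\theta)^2=(\bar p-p_*)\tilde g_\theta^2-(\bar p\tilde g_\theta)^2,$$

together with $(\bar p\tilde g_\theta)^2\le2|\bar p\tilde g_\theta|$ and $\omega(r)\le r^2$. ∎

**Proof of Theorem 3.1.**

*Part 1.* Let $r\ge r_*$, work on $\Omega_r$, and write $D=d(\theta)/r$. The triangle inequality and Lemma A.1 give

$$\bar\sigma(\theta)^2\ge\tfrac12\bar d(\theta)^2-\bar\sigma(\theta_*)^2\ge r^2\big(\tfrac12D^2-c(1+D)^{3/2}\big).$$

By Lemma 2.2, $C_{\gamma(r)/2}(\theta)\ge\bar ph_\theta+\omega(r)\bar\sigma(\theta)^2/(56r^2)$. Using Lemma A.1 again, for every $\theta$,

$$\begin{aligned}C_{\gamma(r)/2}(\theta)-\bar ph_{\theta_*}&\ge\mathcal E(\theta)+\omega(r)\Big(\frac{D^2}{112}-c(1+D)^{3/2}\Big)\\&\ge\mathcal E(\theta)+\omega(r)\Big(\frac{D^2}{200}-c_1\Big).\end{aligned}\tag{7}$$

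The last step holds for a large enough absolute constant $c_1$, which we now fix. On the other hand, (3) and Lemma 2.2 give

$$C_{\gamma(r)/2}(\theta_n)\le C_\phi(\theta_n)\le C_\phi(\theta_*)\le C_{\gamma(r)}(\theta_*)\le\bar ph_{\theta_*}+c\,\omega(r).$$

Taking $\theta=\theta_n$ in (7) yields $\mathcal E(\theta_n)\le c\,\omega(r)$ and $d(\theta_n)\le cr$. Hence $\mathrm{sd}_{p_*}(h_{\theta_n})\le\sigma_*+d(\theta_n)\le cr$.

*Part 2.* Work on $\Omega_{r_1}$. We first show that $\mathcal E(\theta)\le c\,\omega(r_1)$ for any $\theta$ satisfying

$$\bar pg_\theta\le c\,\omega(r_1)\big(1+\bar d(\theta)/r_1\big).\tag{8}$$

Lemma A.1 gives $\bar d(\theta)\le c(r_1+d(\theta))$. Combining (8), the first bound of that lemma and the definition of a Bernstein radius, we get

$$\frac{\mathcal E(\theta)}{\omega(r_1)}\le c\,\psi_{r_1}(\theta)\le c\Big(1+\frac{\mathcal E(\theta)}{\omega(r_1)}\Big)^{3/4}.$$

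This bounds the ratio by an absolute constant.

It remains to verify (8) at $\theta_n$. If $r_1\ge r_*$, then

$$\bar pg_{\theta_n}\le C_{\gamma(r_*)}(\theta_*)-\bar ph_{\theta_*}\le c\,\omega(r_*)\le c\,\omega(r_1).$$

If $r_1<r_*$, the second part of Lemma 2.2 gives

$$\bar pg_{\theta_n}\le c\,\frac{\omega(r_*)}{r_*}\,\bar d(\theta_n)\le c\,\frac{\omega(r_1)}{r_1}\,\bar d(\theta_n).$$

*Part 3.* Work on the intersection of $\Omega_{r_1}$ with the events $\Omega_r$ for $r$ in the grid. Since $r_0^2\ge1/n$, the largest grid point is at least $1$. Define

$$\Pi(\theta):=\min_{r\text{ in the grid}}\{C_{\gamma(r)}(\theta)+c_1\omega(r)\}-\bar ph_\theta\ \ge0.$$

Applying Lemma 2.2 at the smallest grid point that is at least $\bar\sigma(\theta)$ gives

$$\Pi(\theta)\le c\,\omega(\bar\sigma(\theta)\vee r_0).\tag{9}$$

Let $r'\le2r_*$ be the smallest grid point that is at least $r_*$. Apply (7) at $r=r'\vee\hat r$, and note that $\gamma(r)/2\le\gamma(\hat r)$. Then

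$$\begin{aligned}\mathcal E(\hat\theta)&\le C_{\gamma(\hat r)}(\hat\theta)+c_1\omega(\hat r)-\bar ph_{\theta_*}+c_1\omega(r')\\&\le\Pi(\theta_*)+c_1\omega(r')\le c\,\omega(r_*).\end{aligned}$$

To obtain the bound $c\,\omega(r_1)$, we verify (8) at $\hat\theta$. If $\bar\sigma(\theta_*)\le2(\bar d(\hat\theta)\vee r_1)$, it follows from $\bar pg_{\hat\theta}\le\Pi(\theta_*)$ and (9).

Otherwise, $\bar\sigma(\hat\theta)\ge\bar\sigma(\theta_*)/2\ge r_1$. Put $\hat\lambda:=\gamma(\hat r)/m$. Since $\hat r$ attains the minimum in $\Pi(\hat\theta)$, Lemma 2.2 and (9) give

$$\hat\lambda\,\bar\sigma(\hat\theta)^2/14\le\Pi(\hat\theta)\le c\,\omega(\bar\sigma(\hat\theta)).$$

Thus $\hat\lambda\bar\sigma(\theta_*)\le2\hat\lambda\bar\sigma(\hat\theta)\le c\,\omega(r_1)/r_1$. Because $\hat\theta$ minimizes $C_{\gamma(\hat r)}$, the second part of Lemma 2.2 yields (8). ∎

**Proof of Lemma 3.3.** For $z\in[0,\infty)^n$, let $A_k(z)$ be the average of $\prod_{i\in I}z_i$ over the $k$-subsets $I$ of $\{1,\dots,n\}$, with $A_0=1$. Let $(w_0,\dots,w_n)\sim\mathrm{Dirichlet}(1,\dots,1)$ and $G(z):=\mathbb E\exp(-\sum_{i=1}^nw_iz_i)$. We claim that

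$$\frac1{G(z)}\le\sum_{k=0}^n\frac{A_k(z)}{k!}.\tag{10}$$

Set $z_0=0$. For $t>0$, let $S_t:=\sum_{i=0}^nE_i/(t+z_i)$, where the $E_i$ are iid standard exponentials. Integrating the joint density of the summands over a simplex shows that $S_t$ has density

$$q_t(v)=\frac{v^ne^{-tv}}{n!}\,G(vz)\;t\prod_{i=1}^n(t+z_i).$$

So $H(t):=\mathbb P[S_t\le1]$ is continuously differentiable. Also $H(\infty)=1$, and $H(0+)=0$ because $S_t\ge E_0/t$.

The map $t\mapsto tS_t$ is nondecreasing. For $t'>t$, the event $S_{t'}\le1$ therefore implies $S_t\le t'/t$, and so

$$H(t')-H(t)\le\mathbb P[1<S_t\le t'/t].$$

Dividing by $t'-t$ and letting $t'\downarrow t$ gives $H'(t)\le q_t(1)/t$. Integrating over $t$,

$$1\le\frac{G(z)}{n!}\int_0^\infty e^{-t}\prod_{i=1}^n(t+z_i)\,\mathrm dt=G(z)\sum_{k=0}^n\frac{(n-k)!}{n!}\binom nkA_k(z),$$

which is (10).

Now let $u:=1-p_*f$. If $u=0$, then $C_\gamma^\dagger(f)=1$ for all $\gamma$ almost surely, and the lemma is trivial. Otherwise, the variables $Y_i:=(1-f(\xi_i))/u$ are independent and nonnegative with mean one. Since $e^{\gamma(C_\gamma^\dagger(f)-1)}=G(\gamma uY)$, inequality (10) gives

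$$e^{\gamma(p_*f-C^\dagger_\gamma(f))}\le\sum_{k=0}^ne^{-\gamma u}\frac{(\gamma u)^k}{k!}A_k(Y).$$

The coefficients sum to at most one, and $\mathbb EA_k(Y)=1$. This proves the first inequality.

The right side is also at most $\max_kA_k(Y)$, for all $\gamma$ simultaneously. Theorem 3.3 of Ming et al. (2026) gives $\mathbb P[\max_kA_k(Y)\ge t]\le1/t$ for $t>0$, whenever the $Y_i$ are independent and nonnegative with means at most one. This proves the second inequality. ∎

Two more lemmas serve both the upper and the lower bounds. The formula in the first is a known duality (Honda and Takemura, 2010; Van Parys et al., 2021), and we include a proof for completeness.

For a law $\nu$ on $[0,1]$ with mean $\bar\nu$ and variance $\sigma^2$, put $X(t):=t-\bar\nu$ and $u:=1-\bar\nu$. When $u>0$, define $I(s):=-\nu\log(1-X/s)\in[0,\infty]$ for $s\ge u$. We will use

$$-\log(1-z)\le z+\frac{z^2}{2(1-|z|)},\qquad|z|<1.\tag{11}$$

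**Lemma A.2.** *If $u,\tau>0$, then $U_\nu(\tau)=\min_{s\ge u}s\,(1-e^{-\tau-I(s)})$. For every $\nu$, the function $U_\nu$ is nondecreasing and concave, and $|U_\nu(\tau)-\sigma\sqrt{2\tau}|\le2\tau$.*

*Proof.* If $u=0$, then $U_\nu\equiv0$ and $\sigma=0$, so assume $u>0$. Put

$$\Gamma(s):=e^{-\tau}\exp(\nu\log(s-X)),\qquad F(s):=s-\Gamma(s).$$

The function $F$ is continuous on $[u,\infty)$ by monotone convergence, and $F(s)\ge s(1-e^{-\tau})$. It therefore attains its minimum.

If $\mathrm{KL}(\nu\Vert\mu)\le\tau$ and $s>u$, Jensen's inequality gives $\mu(s-X)\ge\Gamma(s)$. Hence $U_\nu(\tau)\le\min F$.

Conversely, $F'(s)=1-\Gamma(s)\,\nu[(s-X)^{-1}]$ is continuous on $(u,\infty)$, is at most $1$, and tends to $1-e^{-\tau}>0$. Wherever $F'(s)\ge0$, the measure

$$\mu_s:=\frac{\Gamma(s)}{s-X}\,\nu+F'(s)\,\delta_1$$

is a probability measure with $\mathrm{KL}(\nu\Vert\mu_s)\le\tau$ and $\mu_sX=F(s)-(s-u)F'(s)$. If $F'$ has a zero, take $s$ to be that zero. Otherwise $F'>0$ throughout, and we let $s\downarrow u$. In both cases $U_\nu(\tau)\ge\min F$. Monotonicity and concavity follow from the formula.

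For the last claim, suppose $\sigma>0$ and take $s=1+\sigma/\sqrt{2\tau}$. By (11),

$$F(s)\le s\tau+\frac{\sigma^2}{2(s-1)}=\sigma\sqrt{2\tau}+\tau.$$

Also by (11), $\mu=(1+X/s)\nu$ satisfies $\mathrm{KL}(\nu\Vert\mu)\le\tau$, and $\mu X=\sigma^2/s\ge\sigma\sqrt{2\tau}-2\tau$. If $\sigma=0$, then $0\le U_\nu(\tau)\le F(1)\le\tau$. ∎

**Lemma A.3.** *Let $z_1,\dots,z_n<1$ be iid with $\mathbb Ez_1\ge0$ and $\ell:=-\mathbb E\log(1-z_1)<\infty$. For $x,\varepsilon>0$, with probability at least $1-e^{-x}$,*

$$-\sum_{i=1}^n\log\Big(1-\frac{z_i}{1+\varepsilon}\Big)\le n\ell+\frac{x}{2\varepsilon}.$$

*Proof.* For all $z<1$,

$$\Big(1-\frac z{1+\varepsilon}\Big)^{-2\varepsilon}\le1-2\varepsilon\log(1-z)-\frac{2\varepsilon^2}{1+\varepsilon}\,z.$$

Indeed, the two sides and their first derivatives agree at $0$. Their second derivatives are

$$2\varepsilon\,\frac{1+2\varepsilon}{(1+\varepsilon)^2}\Big(1-\frac z{1+\varepsilon}\Big)^{-2(1+\varepsilon)}\qquad\text{and}\qquad2\varepsilon(1-z)^{-2}.$$

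The first is the smaller, because $(1-z/(1+\varepsilon))^{1+\varepsilon}\ge1-z$ by Bernoulli's inequality.

Taking expectations gives $\mathbb E(1-z_1/(1+\varepsilon))^{-2\varepsilon}\le e^{2\varepsilon\ell}$. Markov's inequality applied to the product completes the proof. ∎

**Proof of Theorem 3.4.** Write $R_*:=\mathcal R_{p_*}(\theta_*)$, $X:=h_{\theta_*}-R_*$ and $u:=1-R_*$.

For any prior, $s>u$ and $A\ge0$, apply $e^{m(1-v)}\le v^{-m}$ with $v=e^A(1-pX/s)$. Taking posterior expectations and using (D3), we obtain

$$\gamma\big(C_\gamma(\theta_*)-R_*\big)\le m(e^A-1-A)-m\,\bar p\log(1-X/s)\qquad\text{for }\gamma=\frac{me^A}{s}.\tag{12}$$

This is a dual form of the bound of Perrault et al. (2024).

*Part 1.* Apply Lemma 3.3 to each $f_j$, and use a union bound and the monotonicity of $C^\dagger_\gamma(f)$ in $f$. With probability at least $1-e^{-x}$,

$$\mathcal R_{p_*}(\theta)\le C^\dagger_\gamma(\theta)+L/\gamma+\eta\qquad\text{for all }\theta\text{ and all }\gamma>0.\tag{13}$$

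Let $\tau$ be the argument of $U_\nu$ in the statement. Since $\mathcal E\le u$ always holds, we may assume $U_\nu(\tau)<u$. Then $u>0$, and the minimizer $s_0\ge u$ in Lemma A.2 has $I(s_0)<\infty$. Set

$$s:=(1+\varepsilon)s_0,\qquad A:=\tau+I(s_0),\qquad\gamma:=me^A/s.$$

The point $\dagger$ contributes $-\log(1-u/s)\le\log(1+1/\varepsilon)$ to $-m\,\bar p\log(1-X/s)$. The sample points are handled by Lemma A.3 with $z_i=X(\xi_i)/s_0$. So, with probability at least $1-e^{-x}$,

$$L-m\,\bar p\log(1-X/s)\le L+\log(1+1/\varepsilon)+nI(s_0)+\frac x{2\varepsilon}=nA\le mA.$$

Substituting in (12) gives

$$C_\gamma^\dagger(\theta_*)+L/\gamma-R_*\le\frac{m(e^A-1)}\gamma=s(1-e^{-A})=(1+\varepsilon)U_\nu(\tau).$$

Together with (13), this proves the bound for minimizers of $\widehat C_L$ and for minimizers of $C_\gamma^\dagger$.

*Part 2.* Let $b:=\sigma\sqrt{n/(2\log M)}$, so that $\gamma=n/(2+b)\le n/2$. With $w$ as in (D4), put

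$$C^0_\gamma(f):=\gamma^{-1}\log\mathbb E\exp\Big(\gamma\sum_iw_if(\xi_i)\Big).$$

By (D4), $|pf-\sum_iw_if(\xi_i)|\le W$, with $W$ independent of $w$. For the given prior, Jensen's inequality yields $C_\gamma\ge C_\gamma^0-\alpha/m$. For the pessimistic prior, $\mathbb P[W>t]\le e^{-nt}$, and hence

$$C^\dagger_\gamma\le C^0_\gamma-\gamma^{-1}\log(1-\gamma/n)\le C^0_\gamma+2/n.$$

The first inequality of Lemma 3.3 and Jensen's inequality give $\mathbb E\max_j\{p_*f_j-C^\dagger_\gamma(f_j)\}\le(\log M)/\gamma$. Therefore

$$\mathbb E\,\mathcal R_{p_*}(\theta_n)\le\mathbb E\,C_\gamma(\theta_*)+\frac{(2+b)\log M+\alpha+2}{n}+\eta.$$

Now use (12) with $A=0$ and $s=m/\gamma\ge2+b$, followed by (11):

$$\mathbb E\,C_\gamma(\theta_*)-R_*\le\mathbb E\Big[\bar pX+\frac{\bar pX^2}{2(1+b)}\Big]\le\frac{3\alpha}{2n}+\frac{\sigma^2}{2(1+b)}.$$

Each of $b\log M/n$ and $\sigma^2/(2(1+b))$ is at most $\sigma\sqrt{\log M/(2n)}$, which gives the result. ∎

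**Proof of Theorem 3.5.** We use the standard device of hiding one good coordinate among many. Let $\mu$ and $\nu$ be laws on $[0,1]$ such that the mean of $\mu$ exceeds that of $\nu$ by $\delta\ge0$, and

$$n\,\mathrm{KL}(\nu\Vert\mu)\le\log M-y-y/(2\varepsilon)\tag{14}$$

for some $y,\varepsilon>0$. Put $\mu':=(\mu+\varepsilon\nu)/(1+\varepsilon)$.

Under $\mathbb P_j$, let the coordinates of each observation be independent, with law $\nu$ at position $j$ and law $\mu'$ elsewhere. Then $j$ is optimal, and every other decision has excess risk $\delta/(1+\varepsilon)$. Under $\mathbb P_0$, let all coordinates be independent with law $\mu'$.

Let $1-z$ be the $\nu$-density of the part of $\mu$ that is absolutely continuous with respect to $\nu$. Then $\nu z\ge0$ and $\mathrm{KL}(\nu\Vert\mu)=-\nu\log(1-z)$. Moreover, $\nu$-almost surely,

$$z<1\qquad\text{and}\qquad\frac{\mathrm d\nu}{\mathrm d\mu'}=\Big(1-\frac z{1+\varepsilon}\Big)^{-1}.$$

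Lemma A.3 and (14) give $\mathbb P_j[\mathrm d\mathbb P_j/\mathrm d\mathbb P_0>Me^{-y}]\le e^{-y}$. Hence, for any rule,

$$\frac1M\sum_{j=1}^M\mathbb P_j[\hat\theta=j]\le e^{-y}+\frac1M\sum_{j=1}^MMe^{-y}\,\mathbb P_0[\hat\theta=j]=2e^{-y}.$$

So under some $\mathbb P_j$, the excess risk equals $\delta/(1+\varepsilon)$ with probability at least $1-2e^{-y}$.

*Part 1.* Take $y=x$, and let $\mu$ attain the supremum defining $U_\nu$. It exists by weak compactness and the lower semicontinuity of $\mathrm{KL}$.

*Part 2.* Let $r:=\sigma\vee r_0$ and $\Lambda:=n\,\omega(r)^2/r^2\ge1$. Take

$$\nu=\mathrm{Bernoulli}(\sigma^2),\qquad\mu=\mathrm{Bernoulli}(q),\qquad q:=\sigma^2+\omega(r).$$

Since $\omega(r)\le r^2$, with equality at $r_0$, we have $r^2\le q\le2r^2\le1/2$. Bounding $\mathrm{KL}$ by $\chi^2$ gives

$$n\,\mathrm{KL}(\nu\Vert\mu)\le\frac{n\,\omega(r)^2}{q(1-q)}\le2\Lambda.$$

Thus (14) holds with $\varepsilon=1$, $y=2$ and $M=\lceil e^{5\Lambda}\rceil$. Under some $\mathbb P_j$, the excess risk is $\omega(r)/2$ with probability at least $1-2e^{-2}>1/2$. Clearly $\sigma_*\le\sigma$.

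It remains to check (5). Every suboptimal decision has $r^2/4\le d(\theta)^2\le3r^2$, so the local supremum vanishes at radii $t<r/2$. At radii $t\ge r/2$, Bernstein's maximal inequality for $M$ functions bounds its expectation by

$$c\big(r\sqrt{\Lambda/n}+\Lambda/n\big)\le c\,\omega(r)\le c_3\,\omega(t).\qquad∎$$

**Proof of Theorem 3.8.** That (b) implies (a) follows from (4). Convergence of the optimal value follows from

$$\sup_\theta|C_{\phi_n}(\theta)-\mathcal R_{p_*}(\theta)|\le\Delta_n+\alpha/m+\pi_m(\phi_n).$$

Suppose (b) fails. Then there are $\varepsilon>0$ and, along a subsequence, points $u_n\to u$ such that

$$\phi_n^{-1}(\mathbb E\phi_n(B_{u_n}))\ge u_n+4\varepsilon.$$

In particular, $u\le1-4\varepsilon$. Consider $\Xi=\{0,1\}$, $p_*=\mathrm{Bernoulli}(u+\varepsilon)$, and two decisions with $h(1,\xi)=\xi$ and $h(2,\xi)=u+2\varepsilon$.

Almost surely, $\Delta_n\to0$ and $\bar p(\{1\})\to u+\varepsilon$. The posterior law of $\mathcal R_p(1)$ is that of $B_{\bar p(\{1\})}$, and $B_v$ is stochastically increasing in $v$. So, eventually along the subsequence,

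$$C_{\phi_n}(1)\ge u_n+4\varepsilon>u+2\varepsilon=C_{\phi_n}(2).$$

At those indices $\mathcal E(\theta_n)=\varepsilon$, and (a) fails.

By Proposition 2.1, $\gamma^*_{\phi_n}=o(n)$ implies (b). For exponential $\phi_n$ with parameter $\gamma_n$, apply (3) and Lemma 2.2 with centering measure $\mathrm{Bernoulli}(1/2)$. This gives

$$\pi_m(\phi_n)\ge\tfrac1{56}\min\{\gamma_n/m,\,1/2\},$$

so (b) forces $\gamma_n=o(n)$. ∎

**Proof of Proposition 4.1.** Apply (D3) to $1-th_\theta$ with $|t|<1$ and expand both sides:

$$\sum_{k\ge0}\frac{(m)_k}{k!}\,\mathbb E[(ph_\theta)^k]\,t^k=\exp\Big(m\sum_{j\ge1}\bar p(h_\theta^j)\,\frac{t^j}{j}\Big).$$

Differentiating and comparing coefficients shows that $a_k=(m)_k\,\mathbb E[(ph_\theta)^k]/k!$. Thus

$$S_T(\theta)=\mathbb E\sum_{k\le T}\frac{(\gamma\,ph_\theta)^k}{k!}.$$

This is at least $1$, and it is convex in $\theta$ when the nonnegative loss is. The omitted terms of the exponential series are nonnegative and sum to at most $\sum_{k>T}(e\gamma/k)^k\le2^{-T}$. Taking logarithms proves the bound. ∎
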